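\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{\epsilon}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill\rule{2.3mm}{2.3mm}\medskip}

\title{Optimal Statistical Robustness of Learning Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
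A learning estimator is statistically robust if its law is a Lipschitz function of the distribution of the training data under the Kantorovich metric. This property is known for the optimal empirical risk, and for regularized kernel estimators with smooth costs. We prove that every learnable class of bounded Lipschitz functions, on an arbitrary separable metric space, can be learned by a statistically robust estimator, and we determine the best Lipschitz constant. At excess risk $\e$, up to logarithmic factors and a constant change of scale, it is $\e^{-1}\sup_{s\ge\e}s\fat(s)$, where $\fat$ is the fat-shattering dimension. The upper bound holds in the uniform norm for every Lipschitz cost, convex or not. It does not involve the dimension of the input space, and the estimator keeps the usual generalization bound of empirical risk minimization. The lower bound holds for the absolute loss, for each class and against all estimators. We also show that no such dimension-free bound is possible for estimators that must return a member of the class.
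\end{abstract}

\section{Introduction}

Training data are measured, rounded and sometimes mislabelled. A model fitted to them can be trusted only if it is close to the model that clean data would have produced. Statistical robustness expresses this requirement by comparing the laws of an estimator under the clean distribution $P$ and a contaminated distribution $Q$. The notion is due to Hampel \cite{Ham71} and was developed for risk measures in \cite{CDS10,KSZ14}. Its quantitative form \cite{GuX21} asks that the Kantorovich distance between the two laws be at most a constant multiple of the distance between $P$ and $Q$, with a constant that does not grow with the sample size.

Guo, Xu and Zhang \cite{GXZ20} prove such an inequality for the optimal value of regularized empirical risk minimization (ERM) in a reproducing kernel Hilbert space (RKHS). For the learned function their argument gives only a square-root bound. They leave open whether a linear bound holds, and how robustness depends on the amount of regularization. Zhang, Xu and Sun \cite{ZXS24} obtain a linear bound for kernel estimators under differentiability and regularity conditions on the cost. Hable and Christmann \cite{HaC11} show that support vector machines are qualitatively robust for a fixed regularization parameter and lose this property when the parameter tends to zero. Bounds in total variation are given in \cite{CXZ18}. All of these results concern one particular algorithm. They do not tell us which learning problems admit a robust estimator, or how much accuracy has to be given up for it.

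Learnability itself is well understood. A bounded class of real functions is learnable exactly when its fat-shattering dimension is finite at every scale \cite{ABCH97,BLW96}. Learnability is also equivalent to the existence of an asymptotic ERM that is stable under replacement of one observation \cite{SSS10}, and recent papers study the cost of such stability in estimation problems \cite{CLB26,IKMS26}. Replacement stability gives no control when every observation moves slightly, which is what the Kantorovich metric allows. Nor can stronger forms of stability be taken for granted: differential privacy is unattainable for some learnable classes \cite{ALMM19}. We settle the question for statistical robustness in three steps.

First, for an arbitrary class $\F$ of bounded Lipschitz functions and an arbitrary Lipschitz cost, we construct an estimator whose robustness constant is, up to logarithmic factors,
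\begin{equation}\label{eq:formula}
\frac1\e\,\sup_{s\ge\e}\,s\fat(s).
\end{equation}
Its excess risk is $O(\e)$ plus the usual uniform deviation term of ERM. Apart from separability, nothing is assumed about the input space. In particular, learnability implies robust learnability.

Second, we show that for the absolute loss no estimator can improve on (\ref{eq:formula}), again up to logarithmic factors. This holds for each individual class. If $\fat(s)\asymp s^{-p}$, the optimal constant is therefore of order $\e^{-\max\{1,p\}}$. The transition occurs at $p=1$, whereas the familiar transition for sample complexity occurs at $p=2$.

Third, we exhibit a set of linear predictors in dimension $n$ for which every accurate estimator with values in the set has robustness constant at least of order $\sqrt n$, although (\ref{eq:formula}) does not depend on $n$. So the first result cannot be obtained by minimizing over $\F$ or by sampling from $\F$, whatever the regularizer or the prior.

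The construction draws on several known ideas. Gibbs sampling as a stable substitute for minimization is the exponential mechanism \cite{McT07}, and Gibbs measures with one temperature for each scale appear in \cite{AsA20}. Counting shattered sets goes back to Pajor \cite{Paj85}, and such counts serve as votes or potentials in \cite{AHHM21,GHMS23,Han12}. Adding labelled points until a dimension stops falling is the principle behind Littlestone's algorithm \cite{Lit88} and the irreducible classes of \cite{GGKM21}. The new ingredient is a smoothed count of shattered sets whose logarithm is Lipschitz in the data. Used as a penalty, it does the work of a net of $\F$ and varies continuously with the sample.

Section 2 states the problem and the main result. Section 3 introduces the smoothed count and proves its stability. Section 4 defines the estimator and proves its robustness, and Section 5 bounds its risk. Section 6 contains the lower bounds, and Section 7 lists some open questions.

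\section{Problem statement}

Let $(X,\rho)$ be a separable metric space and $Z=X\times[0,1]$, with distance $\rho_Z(z,z')=\rho(x,x')+|y-y'|$ between $z=(x,y)$ and $z'=(x',y')$. For a class $\F$, a cost $c$ and a Borel probability measure $P$ on $Z$, put
\[
R_P(f)=\E_P[c(z,f(x))],\qquad \vt(P)=\inf_{f\in\F}R_P(f).
\]
We write $P_X$ for the marginal of $P$ on $X$, and $P_N$ for the empirical distribution of an i.i.d.\ sample $z^1,\dots,z^N$. Logarithms are natural, and $C$ is a universal constant that may change from line to line. The following assumption is in force throughout.

\begin{assu}\label{A:main}
\begin{itemize}
\item[(a)] $\F$ is a nonempty set of $1$-Lipschitz functions from $X$ to $[0,1]$.
\item[(b)] The cost $c:Z\times[0,1]\to[0,1]$ satisfies $|c(z,t)-c(z',t')|\le\rho_Z(z,z')+|t-t'|$.
\end{itemize}
\end{assu}

After an affine rescaling, (a) covers any bounded subset of the RKHS of a bounded continuous kernel $k$, with $\rho(x,x')=\|k(\cdot,x)-k(\cdot,x')\|_k$. Pseudometrics are allowed. The \emph{absolute loss} is $c(z,t)=|y-t|$. By (a), $\F$ has a countable subset that is dense for pointwise convergence. Hence the suprema and the choices of near-minimizers below can be taken measurable.

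\subsection{Robustness of learning estimators}

The Kantorovich distance $\dK(P,Q)$ is the infimum of $\E[\rho_Z(z,z')]$ over all couplings of $z\sim P$ and $z'\sim Q$. An \emph{estimator} turns $N$ observations, and possibly an independent random seed, into a function $\hat f:X\to[0,1]$ in a jointly measurable way. It is \emph{proper} if $\hat f\in\F$ always. Let $\hat f_P$ denote its output when the data have law $P^{\otimes N}$.

\begin{defi}
An estimator is \emph{$\e$-accurate} if $\E[R_P(\hat f_P)]\le\vt(P)+\e$ for every $P$. It is \emph{$L$-robust} if, for all $P$ and $Q$,
\begin{equation}\label{eq:robust}
\inf\,\E\|\hat f_P-\hat f_Q\|_\infty\le L\,\dK(P,Q),
\end{equation}
where the infimum is over all couplings of the two outputs. We denote by $L^*(\e)$ the infimum of those $L$ for which, at some sample size, there is an $\e$-accurate and $L$-robust estimator.
\end{defi}

The left side of (\ref{eq:robust}) is the Kantorovich distance between the two laws of the estimator, with respect to the uniform norm. Observations can be discarded, so a pair $(\e,L)$ that is attainable at one sample size is attainable at all larger ones. The next example shows that regularized ERM does not satisfy (\ref{eq:robust}) uniformly in $N$, even when its objective is strongly convex.

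\begin{ex}\rm
Let $X$ be a single point and $\F=[0,1]$. Consider the minimizer of $\E_{P_N}|y-f|+\lambda f^2$, where $0\le\lambda<1$. For $0<p<1-\lambda$ and $|v-\frac12|<\frac p2$, let $P^v$ give masses $\frac{1-\lambda-p}2$, $p$, $\frac{1+\lambda-p}2$ to the labels $0$, $v$, $1$. The one-sided slopes of the population objective at $v$ are $\pm p+\lambda(2v-1)$, which have opposite signs. So the estimator equals $v$ with probability tending to one. Since $\dK(P^v,P^{v'})=p|v-v'|$ and $p$ is arbitrarily small, no constant $L$ works for all $N$.
\end{ex}

\subsection{Fat-shattering dimension}

\begin{defi}[\cite{KeS94}]
Points $x_1,\dots,x_n$ are \emph{$s$-shattered} by $\F$ if there are numbers $a_1,\dots,a_n$ such that, for each $\sigma\in\{\pm1\}^n$, some $f\in\F$ satisfies $\sigma_i(f(x_i)-a_i)\ge s$ for all $i$. The supremum of such $n$ is denoted by $\fat(s)$.
\end{defi}

The quantity that governs robustness is
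\[
\Gamma(\e)=\sup_{s\ge\e}\,s\fat(s).
\]
We call a pair $(x,a)\in X\times\R$ a \emph{test}. Part (a) of the next lemma is the disambiguation theorem of Alon, Hanneke, Holzman and Moran \cite{AHHM21}. We recall its proof in order to fix the constants.

\begin{lema}\label{L:cover}
Let $\fat(s)\le d$ and $\Pi(k)=\exp\big(\frac32d\log^2(k+1)\big)$.
\begin{itemize}
\item[(a)] For any tests $(x_l,a_l)$, $l=1,\dots,k$, there is a set of at most $\Pi(k)$ vectors $\zeta\in\{\pm1\}^k$ such that, for each $f\in\F$, one of them satisfies $\zeta_l(f(x_l)-a_l)\ge-s$ for all $l$.
\item[(b)] Given $n$ points of $X$, the class $\F$ can be split into at most $\Pi\big(n(\lfloor1/s\rfloor+1)\big)$ groups, so that two functions in the same group differ by at most $3s$ at each of the points.
\end{itemize}
\end{lema}

\pf
For $\G\subset\F$, let $\G_l^\pm=\{f\in\G:\pm(f(x_l)-a_l)>s\}$. Let $M_l(\G)$ be the number of sets $A\subset\{l,\dots,k\}$ such that $\G\cap\bigcap_{i\in A}\G_i^{\sigma_i}\neq\emptyset$ for all choices of signs. Then $M_1(\F)\le(k+1)^d$. Also $M_l(\G)\ge M_{l+1}(\G_l^+)+M_{l+1}(\G_l^-)$, because a set counted twice on the right can be extended by $l$.

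Given $f$, start with $\G=\F$ and go through $l=1,\dots,k$. Guess the sign $\sigma$ for which $M_{l+1}(\G_l^\sigma)$ is larger, breaking ties by a fixed rule. If $f\in\G_l^{-\sigma}$, record $l$, put $\zeta_l=-\sigma$ and replace $\G$ by $\G_l^{-\sigma}$. Otherwise put $\zeta_l=\sigma$. The count never increases, it stays at least one, and each record halves it. So there are at most $r=d\log_2(k+1)$ records. They determine $\zeta$, and there are at most $(k+1)^r\le\Pi(k)$ possible sets of records. This proves (a).

For (b), apply (a) to the given points with all thresholds in $s\mathbb Z\cap[0,1]$, and group the functions by $\zeta$. If $f(x)-f'(x)>3s$, one of the thresholds lies in $(f'(x)+s,f(x)-s)$, so $f$ and $f'$ are in different groups.
\epf

Define the uniform deviation
\[
U_N=\sup_P\,\E\Big[\sup_{f\in\F}\big(R_P(f)-R_{P_N}(f)\big)\Big].
\]
This is the standard bound on the excess risk of ERM. If $\fat(s)<\infty$ for all $s>0$, then $U_N\to0$; see \cite{ABCH97}, or combine symmetrization with Lemma \ref{L:cover}(b).

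\subsection{The main result}

\begin{thm}[Optimal robustness constant]\label{T:main}
Suppose that $\fat(s)<\infty$ for all $s>0$, and let $0<\e<1/2$. Then
\begin{equation}\label{eq:upper}
L^*(\e)\le C\,\frac{1+\Gamma(\e/C)}{\e}\,\log^9\frac{2+\Gamma(\e/C)}{\e}.
\end{equation}
For the absolute loss,
\begin{equation}\label{eq:lower}
L^*(\e)\ge\frac1C\,\frac{\Gamma(2\e)}{\e}\,\Big(\log\frac{2+\Gamma(2\e)}{\e}\Big)^{-2}.
\end{equation}
\end{thm}

\begin{cor}[Learnability and robustness]\label{C:equiv}
For the absolute loss, the following are equivalent: (i) an $\e$-accurate estimator exists for every $\e>0$; (ii) $\fat(s)<\infty$ for every $s>0$; (iii) $L^*(\e)<\infty$ for every $\e>0$.
\end{cor}

The proofs are completed in Section 6.1. If $\F$ has more than one element, $\Gamma(\e)$ stays away from zero as $\e\to0$, so the additive $1$ in (\ref{eq:upper}) does not affect the order.

\begin{ex}\rm
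Logarithmic factors are suppressed here, and the lower bounds refer to the absolute loss.
\begin{itemize}
\item \textbf{General kernels.} Any subset of the unit ball of an RKHS with $k(x,x)\le1$ has $\fat(s)=O(s^{-2})$, so $L^*(\e)=O(\e^{-2})$. This order is attained by the linear kernel on the unit ball of $\ell_2$.
\item \textbf{Sobolev kernels.} The unit ball of smoothness $r>n/2$ on $[0,1]^n$ has $\fat(s)\asymp s^{-n/r}$, by the entropy bound of \cite{BiS67} and a construction with disjoint bumps. So $L^*(\e)$ has order $\e^{-1}$ if $r\ge n$, and $\e^{-n/r}$ if $n/2<r<n$.
\item \textbf{Gaussian kernel.} On a bounded domain of fixed dimension, $\fat(s)$ is polylogarithmic in $1/s$ \cite{Bel18}. So $L^*(\e)$ has order $\e^{-1}$.
\item \textbf{Neural networks.} A class of pseudo-dimension $D\ge1$ has $L^*(\e)=O(D/\e)$. For $1$-Lipschitz ReLU networks with a fixed architecture of $W$ weights and $H$ layers, this gives $O(WH/\e)$ by \cite{BHLM19}.
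\end{itemize}
\end{ex}

\section{Stability analysis}

If $\F$ had small nets in the uniform norm, one could sample from them scale by scale. A learnable class need not have any finite net, however, and a net built from the sample jumps when the sample moves. This section develops a stable substitute.

In Sections 3--5 we fix $0<\e<1/2$ with $G:=1+\Gamma(\e/2)<\infty$, and set
\[
\ell=40\log(G/\e),\qquad m=\lceil G\ell^5/\e\rceil,\qquad J=\lceil\log_2(1/\e)\rceil.
\]
For $j=1,\dots,J$, set
\[
s_j=2^{-j},\qquad d_j=G/s_j,\qquad \beta_j=m/s_j.
\]
Then $\e/2<s_J\le\e$, $\ell\ge27$, $J\le\ell$ and $e^{-\ell}\le\e$. Moreover,
\begin{equation}\label{eq:par}
\max\{1,\fat(s_j)\}\le d_j,\qquad 17d_j\ell^2\le\beta_j\le e^\ell/8,\qquad \sum_{j=1}^J\frac{d_j\ell^4}{\beta_j}\le\e .
\end{equation}
For the upper bound on $\beta_j$, use $\beta_J\le4G\ell^5/\e^2\le4\ell^5e^{\ell/20}$. When one level $j$ is under discussion, we write $s,d,\beta$ without the index.

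For a test $(x,a)$ and a sign $\sigma$, define
\[
g^\sigma_{x,a}(f)=\exp\Big\{-4\ell\,\psi\Big(\frac{\sigma(f(x)-a)}{s}\Big)\Big\},\qquad \psi(t)=\min\{1,(2-t)_+\}.
\]
This equals $1$ if $\sigma(f(x)-a)\ge2s$, and $e^{-4\ell}$ if $\sigma(f(x)-a)\le s$. A \emph{weight} is a function $w:\F\to(0,1]$ that is bounded away from zero. For a list $T$ of $k$ tests $(x_l,a_l)$, put
\[
u(w,T)=\min_{\sigma\in\{\pm1\}^k}\ \sup_{f\in\F}\ w(f)\prod_{l=1}^kg^{\sigma_l}_{x_l,a_l}(f),\qquad u(w,\emptyset)=\sup w.
\]
This number measures how well the functions of large weight shatter $T$. It is continuous and symmetric in the tests, and monotone and positively homogeneous in $w$. If $T+(x,a)$ is the list with one more test, then
\begin{equation}\label{eq:minmax}
\min_{\sigma=\pm}u(wg^\sigma_{x,a},T)=u(w,T+(x,a)),\qquad \max_{\sigma=\pm}u(wg^\sigma_{x,a},T)\le u(w,T).
\end{equation}

Now fix \emph{reference inputs} $\bar x^1,\dots,\bar x^m\in X$. For $0\le t\le m$, let $\nu_t=s^{-1}\sum_{i\le t}\delta_{\bar x^i}\otimes\mathrm{Leb}_{[0,1]}$. This is a measure on tests, of mass at most $\beta$. Define the smoothed counts of shattered sets and their geometric mean by
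\[
S_t(w)=\sum_{k=0}^\infty\frac1{k!}\int u(w,T)\,\nu_t^{\otimes k}(dT),\qquad S(w)=\prod_{t=0}^{m-1}S_t(w)^{1/m}.
\]
Finally, put
\[
p_w^\sigma(x,a)=\frac{S(wg^\sigma_{x,a})}{S(w)},\qquad
\omega_{w,t}(x)=\int_0^1\Big(\frac{S_t(wg^+_{x,a})+S_t(wg^-_{x,a})}{S_t(w)}-1\Big)_+da .
\]
Thus $p_w^\sigma\in(0,1]$ is the share of the count that survives on one side of a test. It is nonincreasing in $a$ for $\sigma=+$ and nondecreasing for $\sigma=-$. The \emph{overlap} $\omega_{w,t}(x)$ measures the extent to which both sides keep a large share.

\begin{thm}[Stability of the count]\label{T:count}
Let $w$ be a weight.
\begin{itemize}
\item[(a)] For all $t$, we have $\sup w\le S_t(w)\le e^{17d\ell^3}\sup w$. The same bounds hold for $S(w)$.
\item[(b)] Let $S'$ be formed from reference inputs $\bar x'^1,\dots,\bar x'^m$, and let $w'$ be another weight. Then
\[
|\log S(w)-\log S'(w')|\le\|\log w-\log w'\|_\infty+\frac2s\sum_{i=1}^m\rho(\bar x^i,\bar x'^i).
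\]
\item[(c)] $\displaystyle\sum_{t=0}^{m-1}\min\{1,\omega_{w,t}(\bar x^{t+1})/s\}\le25d\ell^3$.
\end{itemize}
\end{thm}

\pf
(a) The term $k=0$ gives the lower bound. Let $D=16d\ell^2$. For $k\ge D$ we have $\Pi(k)<e^{k/8}$, because $\log(D+1)\le\ell$ and $k/\log^2(k+1)$ increases in this range. By Hoeffding's inequality, a random sign vector differs from a given one in fewer than $k/4$ places with probability at most $e^{-k/8}$. So for a list $T$ of $k\ge D$ tests, some $\sigma$ differs from every vector $\zeta$ of Lemma \ref{L:cover}(a) in at least $k/4$ places. With this $\sigma$, each $f\in\F$ has $\sigma_l(f(x_l)-a_l)\le s$ for at least $k/4$ indices. Hence
\[
u(w,T)\le e^{-\ell k}\sup w\le\beta^{-k}\sup w.
\]
For $k<D$ use $u(w,T)\le\sup w$. Summation gives $S_t(w)\le e\beta^D\sup w$, and $1+D\log\beta\le17d\ell^3$.

(b) By monotonicity and homogeneity we may assume $w=w'$. Fix $T$, and put
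\[
u_\pm(x,a)=u(wg^\pm_{x,a},T),\qquad \phi_T(x)=\int_0^1u(w,T+(x,a))\,da .
\]
Both $u_+$ and $u_-$ take values in $[0,u(w,T)]$. The first is nonincreasing in $a$ and the second is nondecreasing. Let $\eta=\rho(x,x')$. Since every $f\in\F$ is $1$-Lipschitz, $u_\pm(x',a)\le u_\pm(x,a\mp\eta)$. By (\ref{eq:minmax}),
\[
\phi_T(x')-\phi_T(x)\le\int_\R\big[u_+(x,a-\eta)-u_+(x,a)\big]da+\int_\R\big[u_-(x,a+\eta)-u_-(x,a)\big]da\le2\eta\,u(w,T).
\]
The same holds with $x$ and $x'$ exchanged. Let $A(r)$ be the series that defines $S_t(w)$, with $\nu_t$ replaced by $\nu^r=(1-r)\nu_t+r\nu_t'$. The integrands and the masses are bounded, so we may differentiate term by term. The symmetry of $u$ gives
\[
A'(r)=\sum_{k\ge0}\frac1{k!}\int\frac1s\sum_{i\le t}\big[\phi_T(\bar x'^i)-\phi_T(\bar x^i)\big]\,(\nu^r)^{\otimes k}(dT).
\]
Thus $|A'(r)|\le A(r)\cdot\frac2s\sum_i\rho(\bar x^i,\bar x'^i)$. Integrate $A'/A$ over $[0,1]$ and average over $t$.

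(c) By (\ref{eq:minmax}),
\[
S_t(wg^+_{x,a})+S_t(wg^-_{x,a})-S_t(w)\le\sum_{k\ge0}\frac1{k!}\int u(w,T+(x,a))\,\nu_t^{\otimes k}(dT).
\]
Expand $S_{t+1}(w)$ in powers of $\nu_{t+1}-\nu_t$ and keep the terms of order zero and one. This yields
\[
S_{t+1}(w)\ge S_t(w)\big(1+\omega_{w,t}(\bar x^{t+1})/s\big).
\]
Multiply over $t$, and use (a) together with $\min\{1,v\}\le\log_2(1+v)$ for $v\ge0$.
\epf

\section{Statistical robustness}

\subsection{The estimator}

Let $N\ge2m$. We take $\bar x^i=x^{m+i}$, $i\le m$, as the reference inputs at every level. A \emph{constraint} of level $j$ is a triple $\tau=(i,a,\sigma)$ with $i\le m$, $a\in s_j\mathbb Z\cap[0,1]$ and $\sigma=\pm$. We write $g_\tau=g^\sigma_{x^i,a}$. The set of constraints does not depend on the data, and by (\ref{eq:par}) it has at most $e^\ell$ elements. For a set $I$ of constraints of level $j$, define
\begin{equation}\label{eq:pen}
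w_I=\prod_{\tau\in I}g_\tau,\qquad \pi_{j,I}(f)=16\ell\log\frac{S(w_I)}{w_I(f)}+\ell|I|,\qquad q(I)=e^{-\ell|I|},
\end{equation}
where $g$ and $S$ are those of level $j$. Theorem \ref{T:count}(a) and the binomial theorem give
\begin{equation}\label{eq:penbounds}
\pi_{j,I}\ge\ell|I|,\qquad \pi_{j,\emptyset}\le272\,d_j\ell^4,\qquad \sum_Iq(I)\le e .
\end{equation}
The penalty $\pi_{j,I}(f)$ rewards constraints that $f$ satisfies and that reduce the count.

\medskip\noindent\textbf{Selection.}
Write $I_{1:j}=(I_1,\dots,I_j)$, where $I_j$ is a set of constraints of level $j$. Define
\begin{align}
V_J(I_{1:J})&=\inf_{f\in\F}\Big\{R_{P_N}(f)+\sum_{j=1}^J\frac{\pi_{j,I_j}(f)}{\beta_j}\Big\},\label{eq:VJ}\\
V_{j-1}(I_{1:j-1})&=-\frac1{\beta_j}\log\sum_{I}q(I)\exp\{-\beta_jV_j(I_{1:j-1},I)\},\qquad j=J,\dots,1.\label{eq:Vj}
\end{align}
The operation (\ref{eq:Vj}) is monotone and commutes with the addition of constants. Draw $I_1,\dots,I_J$ one after another, with
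\begin{equation}\label{eq:trans}
\Prob(I_j=I\mid I_{1:j-1})=q(I)\exp\big\{-\beta_j\big[V_j(I_{1:j-1},I)-V_{j-1}(I_{1:j-1})\big]\big\}.
\end{equation}

\noindent\textbf{Prediction.}
Level $j$ casts a vote on whether the value at $x$ exceeds $a$:
\[
\chi_j(x,a)=\min\big\{1,\,(4p^+_{w_{I_j}}(x,a)-2)_+\big\}\quad\text{for }0\le a\le1,
\]
with $\chi_j=1$ for $a<0$ and $\chi_j=0$ for $a>1$. The vote is nonincreasing in $a$. Starting from $h_0=1/2$, put
\begin{equation}\label{eq:h}
h_j(x)=h_{j-1}(x)-12s_j+\int_{h_{j-1}(x)-12s_j}^{h_{j-1}(x)+12s_j}\chi_j(x,a)\,da .
\end{equation}
The estimator is $\hat f=h_J$.

Three properties of (\ref{eq:h}) will be used. It changes the prediction by at most $12s_j$. It keeps the prediction in $[0,1]$. As a function of $h=h_{j-1}(x)$ it is nondecreasing and $1$-Lipschitz, since its derivative is $1+\chi_j(x,h+12s_j)-\chi_j(x,h-12s_j)\in[0,1]$ almost everywhere.

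\subsection{Quantitative robustness}

\begin{thm}[Robustness of the estimator]\label{T:robust}
For every $N\ge2m$, the estimator $\hat f$ is $L$-robust with
\[
L\le Cm\ell^4\le C\,\frac G\e\log^9\frac G\e .
\]
\end{thm}

\pf
Fix two data sets, and mark the objects formed from the second with primes. Put
\[
\delta_0=\frac1N\sum_{i=1}^N\rho_Z(z^i,z'^i),\qquad
\delta_1=\frac1m\sum_{i=1}^m\rho(x^i,x'^i),\qquad
\delta_2=\frac1m\sum_{i=1}^m\rho(\bar x^i,\bar x'^i),
\]
and $\theta=8\ell\delta_1+2\delta_2$. For fixed $\sigma$ and distinct grid points $a$, the functions $v\mapsto\psi(\sigma(v-a)/s_j)$ vary on intervals with disjoint interiors. Any sum of them is therefore $1/s_j$-Lipschitz. Consequently, for every set $I$ of level $j$,
\[
\|\log w_I-\log w_I'\|_\infty\le8\ell\beta_j\delta_1 .
\]
By Theorem \ref{T:count}(b), each of $\log S(w_I)$ and $\log S(w_Ig^+_{x,a})$ changes by at most $\beta_j\theta$, whatever the test $(x,a)$. The shares $p^+$ lie in $(0,1]$, so they change by no more than their logarithms do. We obtain
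\begin{equation}\label{eq:sens}
\|\pi_{j,I}-\pi'_{j,I}\|_\infty\le32\ell\beta_j\theta,\qquad\text{and}\qquad
\|\chi_j-\chi_j'\|_\infty\le8\beta_j\theta\ \text{ if }I_j=I_j'.
\end{equation}
The empirical risk of any $f\in\F$ changes by at most $2\delta_0$. Hence $V_J$, and then every $V_j$, changes by at most $\Delta=2\delta_0+32\ell J\theta$.

Given the same past, the two laws (\ref{eq:trans}) agree up to a factor $e^{\pm2\beta_j\Delta}$. Their total variation distance is thus at most $2\beta_j\Delta$. Couple them maximally for as long as the selections agree. The first disagreement then occurs at level $j$ with probability at most $2\beta_j\Delta$.

By (\ref{eq:sens}), each level $j$ before the first disagreement increases $\|h-h'\|_\infty$ by at most $24s_j\cdot8\beta_j\theta=192m\theta$. If the first disagreement is at level $j$, the levels from $j$ onward add at most $2\sum_{i\ge j}12s_i\le48s_j$. Since $s_j\beta_j=m$,
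\[
\E\big[\|h_J-h_J'\|_\infty\bigm|\text{data}\big]\le192Jm\theta+96Jm\Delta\le Cm\ell^4(\delta_0+\delta_1+\delta_2).
\]
Finally, let the pairs $(z^i,z'^i)$ be independent copies of a coupling $(z,z')$ of $P$ and $Q$. Each of $\delta_0,\delta_1,\delta_2$ has mean at most $\E[\rho_Z(z,z')]$. Take expectations, and then the infimum over the coupling.
\epf

The proof accounts for the form of (\ref{eq:formula}). The selection at scale $s$ has sensitivity about $\fat(s)/\e$, but it can move the prediction only by about $s$.

\section{Uniform consistency}

We now bound the excess risk uniformly over all data distributions.

\begin{thm}[Excess risk of the estimator]\label{T:risk}
For every $N\ge2m$ and every $P$,
\[
\E[R_P(\hat f_P)]\le\vt(P)+U_N+C\e .
\]
\end{thm}

\pf
For each $I_{1:J}$, choose $\bar f\in\F$ that attains the infimum in (\ref{eq:VJ}) up to $1/\beta_J$. This function is used only in the analysis. We show that $\bar f$ has small empirical risk and that $\hat f$ is close to $\bar f$ in $L^1(P_X)$. In Steps 1 and 2 the data are fixed.

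\medskip\noindent\emph{Step 1: the risk of $\bar f$.}
Keeping only the term $I=\emptyset$ in (\ref{eq:Vj}), we get from (\ref{eq:par}) and (\ref{eq:penbounds}) that
\[
V_0\le V_J(\emptyset,\dots,\emptyset)\le\vt(P_N)+272\e .
\]
By (\ref{eq:trans}), $\E[e^{\beta_j(V_j-V_{j-1})}\mid I_{1:j-1}]=\sum_Iq(I)\le e$. Jensen's inequality gives $\E V_j\le\E V_{j-1}+1/\beta_j$. It follows that
\[
\E\Big[R_{P_N}(\bar f)+\sum_{j}\frac{\ell|I_j|}{\beta_j}\Big]\le\vt(P_N)+274\e .
\]
Since $R_{P_N}(\bar f)\ge\vt(P_N)$, this gives both
\begin{equation}\label{eq:step1}
\E[R_{P_N}(\bar f)]\le\vt(P_N)+274\e\qquad\text{and}\qquad\sum_{j=1}^J\frac{\ell\,\E|I_j|}{\beta_j}\le274\e .
\end{equation}

\noindent\emph{Step 2: no further constraint reduces the count.}
Say that a constraint $\tau$ \emph{reduces} $I$ if $\tau\notin I$ and $S(w_Ig_\tau)<\frac34S(w_I)$. Call level $j$ \emph{settled} if no constraint $\tau$ with $g_\tau(\bar f)=1$ reduces $I_j$. We claim that
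\begin{equation}\label{eq:settled}
\Prob(\text{level $j$ is not settled})\le e^{-\ell}.
\end{equation}

For a nonempty $\G\subset\F$, define $V_j^\G\ge V_j$ by (\ref{eq:VJ})--(\ref{eq:Vj}), with the same penalties but with the infimum restricted to $\G$. Then, for $1\le j\le J$,
\begin{equation}\label{eq:dom}
\Prob(\bar f\in\G\mid I_{1:j})\le\exp\big\{1-\beta_j\big[V_j^\G(I_{1:j})-V_j(I_{1:j})\big]\big\}.
\end{equation}
For $j=J$ this holds because $\bar f\in\G$ forces $V_J^\G-V_J\le1/\beta_J$. If it holds for $j$, averaging with (\ref{eq:trans}) gives
\[
\Prob(\bar f\in\G\mid I_{1:j-1})\le\exp\{1-\beta_j[V_{j-1}^\G-V_{j-1}]\}.
\]
As $\beta_{j-1}\le\beta_j$, it then holds for $j-1$.

Now fix $I_{1:j-1}$, which we omit from the notation. Fix also a constraint $\tau$ for which $\G=\{f\in\F:g_\tau(f)=1\}$ is nonempty. If $\tau$ reduces $I$, then on $\G$ we have
\[
\pi_{j,I\cup\{\tau\}}\le\pi_{j,I}-16\ell\log\tfrac43+\ell\le\pi_{j,I}-3.5\,\ell .
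\]
Hence $V_j(I\cup\{\tau\})\le V_j^\G(I\cup\{\tau\})\le V_j^\G(I)-3.5\,\ell/\beta_j$. By (\ref{eq:trans}) and (\ref{eq:dom}),
\[
\Prob(I_j=I,\ \bar f\in\G)\le q(I)\,e^{1-\beta_j[V_j^\G(I)-V_{j-1}]}\le e^{1-2.5\ell}\,\Prob(I_j=I\cup\{\tau\}).
\]
Sum over the sets $I$ that $\tau$ reduces, on which $I\mapsto I\cup\{\tau\}$ is injective. Then sum over the at most $e^\ell$ constraints. The total is at most $e^{1-1.5\ell}\le e^{-\ell}$, which proves (\ref{eq:settled}).

\medskip\noindent\emph{Step 3: passing to new inputs.}
From now on the data are random. Call $x$ \emph{regular} at level $j$ if
\begin{equation}\label{eq:regular}
p^\sigma_{w_{I_j}}(x,a)\ge\tfrac34\qquad\text{whenever $a\in[0,1]$ and $\sigma(\bar f(x)-a)\ge6s_j$.}
\end{equation}
Let $A_j$ be the set of inputs that are not regular. We claim that
\begin{equation}\label{eq:step3}
\E[P_X(A_j)]\le\frac{4d_j\ell^2+2\ell\,\E|I_j|}{m}+4e^{-\ell}.
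\end{equation}

Add $m$ fresh inputs from $P_X$, independent of everything else. We may generate $x^1,\dots,x^m$ and the fresh inputs by applying a uniformly random permutation to an i.i.d.\ list of $2m$ points. Condition on this list and on the reference inputs. Allow constraints at all $2m$ positions of the list. By (\ref{eq:par}) there are still at most $e^\ell$ of them. By Lemma \ref{L:cover}(b), split $\F$ into at most $\exp(\frac32d\ell^2)$ groups of diameter at most $3s$ on the list.

For a set $I$ of constraints and a group $\G$, let $B(I,\G)$ be the set of positions at which some constraint $\tau$ reduces $I$ and has $g_\tau=1$ on all of $\G$. This set does not depend on the permutation. It avoids the $m$ training positions with probability at most $2^{-|B(I,\G)|}$. Since $\sum_Ie^{-\ell|I|}\le e$, a union bound shows that, with probability at least $1-e^{1-\ell}$, every set $B(I,\G)$ that avoids the training positions satisfies
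\[
|B(I,\G)|\le\frac{\ell|I|+\frac32d\ell^2+\ell}{\log2}\le2\ell|I|+4d\ell^2 .
\]

Let $\G$ be the group of $\bar f$. If level $j$ is settled, then $B(I_j,\G)$ avoids the training positions. Moreover, a fresh input $x$ whose position is outside $B(I_j,\G)$ is regular. Indeed, given $a$ and $\sigma$ as in (\ref{eq:regular}), choose a grid point $a'$ between $a$ and $\bar f(x)$ with $|a-a'|\le s$. Every $f\in\G$ has $\sigma(f(x)-a')\ge2s$, so $g^\sigma_{x,a'}=1$ on $\G$. This constraint is not in $I_j$ and does not reduce it. Therefore $p^\sigma_{w_{I_j}}(x,a)\ge p^\sigma_{w_{I_j}}(x,a')\ge\frac34$.

The expected proportion of fresh inputs in $A_j$ equals $\E[P_X(A_j)]$. Together with (\ref{eq:settled}), this proves (\ref{eq:step3}).

\medskip\noindent\emph{Step 4: the overlap at new inputs.}
Put
\[
\Omega_j(x)=\frac1m\sum_{t=0}^{m-1}\min\{1,\omega_{w_{I_j},t}(x)/s_j\}.
\]
We claim that
\begin{equation}\label{eq:step4}
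\E\int\Omega_j\,dP_X\le\frac{52d_j\ell^3+2\ell\,\E|I_j|}{m}+3e^{-\ell}.
\end{equation}
Condition on $x^1,\dots,x^m$ and fix $I$. The function $\omega_{w_I,t}$ then depends only on $\bar x^1,\dots,\bar x^t$. Given these points, the variable $Y_t=\min\{1,\omega_{w_I,t}(\bar x^{t+1})/s\}$ has mean
\[
\mu_t=\int\min\{1,\omega_{w_I,t}/s\}\,dP_X .
\]
Since $e^{-v}\le1-v/2$ on $[0,1]$, the conditional mean of $e^{-Y_t}$ is at most $e^{-\mu_t/2}$. Hence $\E\exp\{\sum_t(\mu_t/2-Y_t)\}\le1$. By Theorem \ref{T:count}(c), $\sum_tY_t\le25d\ell^3$. Markov's inequality now gives
\[
\Prob\Big(\sum_t\mu_t>50d\ell^3+2\ell|I|+2\ell\Big)\le e^{-\ell}q(I).
\]
A union bound over $I$ proves (\ref{eq:step4}), because $\Omega_j\le1$.

\medskip\noindent\emph{Step 5: the distance between $\hat f$ and $\bar f$.}
Fix $x$, and let $r_j=(|h_j(x)-\bar f(x)|-6s_j)_+$, where $s_0=1$ and so $r_0=0$. Note that
\[
|h_{j-1}(x)-\bar f(x)|\le12s_j+r_{j-1}.
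\]
The update (\ref{eq:h}) moves the prediction by at most $12s_j$, so $r_j\le r_{j-1}+18s_j$ in all cases.

Suppose that $x$ is regular at level $j$, and write $p^\pm$ for $p^\pm_{w_{I_j}}(x,a)$. For $a\le\bar f(x)-6s_j$ we have $\chi_j(x,a)=1$. Therefore
\[
h_j(x)\ge\min\{h_{j-1}(x)+12s_j,\ \bar f(x)-6s_j\}.
\]
For $\bar f(x)+6s_j\le a\le1$ we have $p^-\ge\frac34$, so $\chi_j(x,a)\le4(p^++p^--1)_+$. A geometric mean is at most the arithmetic mean. Thus $(p^++p^--1)_+$ is at most the average over $t$ of the integrands that define $\omega_{w_{I_j},t}(x)$. Each of these integrands is at most $1$, and the interval of integration in (\ref{eq:h}) has length $24s_j$. So the thresholds $a\ge\bar f(x)+6s_j$ contribute at most $96s_j\Omega_j(x)$ to the integral, and
\[
h_j(x)\le\max\{h_{j-1}(x)-12s_j,\ \bar f(x)+6s_j\}+96s_j\Omega_j(x).
\]
The two bounds give $r_j\le r_{j-1}+96s_j\Omega_j(x)$ for regular $x$. Summing over the levels,
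\[
|\hat f(x)-\bar f(x)|\le6s_J+\sum_{j=1}^Js_j\big(18\cdot\mathbf 1_{A_j}(x)+96\,\Omega_j(x)\big).
\]
Integrate this inequality. Using $s_j/m=1/\beta_j$, (\ref{eq:step3}) and (\ref{eq:step4}), and then (\ref{eq:par}) and (\ref{eq:step1}), we find
\[
\E\int|\hat f-\bar f|\,dP_X\le6\e+C\sum_{j=1}^J\frac{d_j\ell^3+\ell\,\E|I_j|}{\beta_j}+Ce^{-\ell}\le C\e .
\]
The cost is $1$-Lipschitz in the prediction, and $\bar f\in\F$. Hence
\[
\E[R_P(\hat f)]\le\E[R_P(\bar f)]+C\e\le\E[R_{P_N}(\bar f)]+U_N+C\e .
\]
The theorem follows from (\ref{eq:step1}) and $\E[\vt(P_N)]\le\vt(P)$.
\epf

\begin{rem}\rm
If $c(z,\cdot)$ is convex, no randomization is needed. Replace $\hat f$ by its conditional mean given the data. By Jensen's inequality, Theorem \ref{T:risk} and the conditional estimate in the proof of Theorem \ref{T:robust} both remain valid.
\end{rem}

\section{Lower bounds}

In this section the cost is the absolute loss.

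\subsection{Arbitrary estimators}

We begin with a hypercube argument of Assouad's type.

\begin{lema}\label{L:cube}
Let $s\ge2\e$. Suppose that $\G\subset\F$ $s$-shatters $x_1,\dots,x_n$, and that any two functions in $\G$ differ by at most $r$ at each of these points. Then an $\e$-accurate estimator needs $N\ge ns^2/(2\e r)$ observations. If it is $L$-robust, then also $L\ge ns^2/(2\e r)$.
\end{lema}

\pf
Let $a_i$ be the shattering thresholds. Choose intervals $[y_i^-,y_i^+]\subset[0,1]$ of length at most $r$ that contain the values of $\G$ at $x_i$, and put $\gamma=2\e/s\le1$. For $\sigma\in\{\pm1\}^n$, let $P^\sigma$ pick $i$ uniformly and attach to $x_i$ the label $y_i^\pm$ with probability $(1\pm\gamma\sigma_i)/2$.

On $[y_i^-,y_i^+]$, the conditional risk at $x_i$ is an affine function of the prediction, with slope $-\gamma\sigma_i$. Projecting a prediction onto this interval does not increase the risk. Let $\varphi_i(\sigma)$ be the expected projection of $\hat f_{P^\sigma}(x_i)$. Comparison with the function in $\G$ that realizes $\sigma$ gives
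\[
\frac1n\sum_{i=1}^n\sigma_i(\varphi_i(\sigma)-a_i)\ge s-\frac\e\gamma=\frac s2 .
\]
Average over $\sigma$. It follows that there are $i$ and two vectors $\sigma,\sigma'$, differing only in coordinate $i$, with $\varphi_i(\sigma)-\varphi_i(\sigma')\ge s$.

The measure $P^{\sigma'}$ is obtained from $P^\sigma$ by moving mass $\gamma/n$ over a distance at most $r$. The total variation distance between their $N$-th powers is thus at most $N\gamma/n$, which gives $s\le rN\gamma/n$. Since projection is $1$-Lipschitz, robustness gives $s\le Lr\gamma/n$.
\epf

\begin{thm}[Lower bound]\label{T:lower}
Let $0<\e<1/2$, $\Gamma=\Gamma(2\e)<\infty$ and $\ell_0=\log((2+\Gamma)/\e)$. An $\e$-accurate estimator needs $N\ge\Gamma/(4320\,\e\ell_0^2)$ observations. If it is $L$-robust, then also $L\ge\Gamma/(4320\,\e\ell_0^2)$.
\end{thm}

\pf
We may assume $\Gamma>0$. Choose $s\ge2\e$ such that $n=\fat(s)$ satisfies $sn\ge\Gamma/2$. Fix $n$ shattered points and one function for each of the $2^n$ sign patterns.

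Put $t=36\ell_0^2s$. Then $\fat(t)\le\Gamma/t\le n/(18\ell_0^2)$. Apply Lemma \ref{L:cover}(b) at scale $t$. The number $k$ of tests satisfies $k+1\le\Gamma/\e^2+1\le e^{2\ell_0}$, so there are at most $e^{n/3}\le2^{n/2}$ groups. One group $\G$ therefore realizes at least $2^{n/2}$ sign patterns. Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, the Sauer--Shelah lemma shows that $\G$ $s$-shatters more than $n/10$ of the points. Lemma \ref{L:cube} with $r=3t$ gives the bound $sn/(2160\,\e\ell_0^2)$.
\epf

The proof perturbs only the labels, and it uses only the law of the prediction at a single input. So weakening (\ref{eq:robust}) in either respect would not improve the constant. The bound on $N$ shows that the condition $N\ge2m$ in Sections 4 and 5 is needed by every estimator, robust or not, up to logarithmic factors and a constant change of scale.

\medskip\noindent\textbf{Proof of Theorem \ref{T:main} and Corollary \ref{C:equiv}.}
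Apply Theorems \ref{T:robust} and \ref{T:risk} with a small universal multiple of $\e$, and take $N$ so large that $U_N\le\e/2$. This gives (\ref{eq:upper}). Theorem \ref{T:lower} gives (\ref{eq:lower}).

In the corollary, (ii) implies (iii) by (\ref{eq:upper}), and (iii) implies (i) by definition. If $\fat(s)=\infty$, then Lemma \ref{L:cube} with $r=1$ and arbitrarily large $n$ excludes an $(s/2)$-accurate estimator. So (i) implies (ii).
\epf

\subsection{Proper estimators}

The estimator of Section 4 may leave $\F$, and this cannot be avoided. The obstruction is isoperimetric, as in the lower bound of \cite{CCGGP98} for random partitions of Euclidean space. We use the edge-isoperimetric inequality \cite{Har64}: at least $|A|\log_2(2^n/|A|)$ edges leave any nonempty set $A$ of vertices of the $n$-cube.

\begin{thm}[Proper estimators]\label{T:proper}
Let $n\ge64$ and let $X$ be the Euclidean unit ball of $\R^n$. There is a finite set $W$ of unit vectors such that the class $\F=\{f_u=(1+\langle u,\cdot\rangle)/2:u\in W\}$ has $L^*(1/16)\le C$, while every proper estimator that is $\frac1{16}$-accurate and $L$-robust has $L\ge\sqrt n/256$.
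\end{thm}

\pf
Let $H=\{\pm n^{-1/2}\}^n$, and let $W$ be a maximal subset of $H$ with pairwise distances greater than $1/2$. Distinct members of $\F$ are then more than $1/4$ apart in the uniform norm. If $k$ points are $s$-shattered, averaging over the signs gives $ks\le\frac12\E\|\sum_i\sigma_ix_i\|\le\sqrt k/2$. Thus $\fat(s)\le1/(4s^2)$, and (\ref{eq:upper}) gives $L^*(1/16)\le C$.

For $v\in H$, let $P^v$ be the point mass at $(v,1)$. Then $R_{P^v}(f_u)=(1-\langle u,v\rangle)/2=\|u-v\|^2/4$, so $\vt(P^v)\le1/16$. Let $\mu_v(u)$ be the probability that the proper estimator returns $f_u$ under $P^v$. Accuracy gives $\sum_u\mu_v(u)\langle u,v\rangle\ge3/4$. Put
\[
\phi_u(v)=\mu_v(u)\big(\langle u,v\rangle-\tfrac12\big)_+ .
\]
Then $\sum_u\phi_u(v)\ge1/4$ for every $v$.

By Hoeffding's inequality, each $\phi_u$ is supported on at most $2^ne^{-n/8}$ vertices. Applying the isoperimetric inequality to its level sets and summing over $u$, we obtain
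\[
\sum_{\text{edges }vv'}\ \sum_{u}|\phi_u(v)-\phi_u(v')|\ge\frac n8\sum_v\sum_u\phi_u(v)\ge\frac{n2^n}{32}.
\]
There are $n2^{n-1}$ edges, so the inner sum on the left is at least $1/16$ for some edge $vv'$. That sum is at most $\frac12\|\mu_v-\mu_{v'}\|_1+2/n$. Hence $\mu_v$ and $\mu_{v'}$ are at total variation distance at least $1/32$, and the left side of (\ref{eq:robust}) is at least $1/128$. Since $\dK(P^v,P^{v'})=2/\sqrt n$, the claim follows.
\epf

\section{Concluding remarks}

The fat-shattering dimension determines both whether a class can be learned and how robustly. When $\fat(s)\asymp s^{-p}$, the smallest excess risk that is compatible with a robustness constant $L$ under the absolute loss has order $L^{-1/\max\{1,p\}}$, up to logarithmic factors. This trade-off limits every regularization scheme.

Several questions remain. The powers of the logarithm in Theorem \ref{T:main} are unlikely to be optimal. The estimator is not computationally efficient, and it would be useful to attain the same constant efficiently for specific classes. The lower bound is proved for the absolute loss, and smooth costs may allow smaller constants. Finally, we have not treated unbounded costs, for which the Fortet--Mourier metrics used in \cite{GXZ20} would replace the Kantorovich metric.

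\end{document}
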